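\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,tabularx,array,float}
\usepackage{enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage{xurl}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bits}{\{0,1\}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\rej}{\operatorname{rej}}
\newcommand{\distH}{d_{\mathrm H}}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\title{Target-Dependent Local Verification:\\
An Elementary Proof of the Nonadaptive\\ Information--Proof-Length Tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

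\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Li's tradeoff between proof length and the information carried by the selection of local tests. A target $M\in\bits^K$ has a proof of fixed length $P$ over an alphabet of size $A$, and $S$ records the tests chosen for its bits. Each test makes at most $q\ge1$ nonadaptive queries. It always accepts a true claim on the honest proof, and it rejects a false claim with probability at least $\sigma$ on every word within distance $\rho P$ of that proof. With $r=\lceil q/\sigma\rceil$, we show that
\[
  H(M\mid S)\le 50\,q\,r^7\log_2(A)\,\ln(4rKPA)\,\frac{P}{(\rho P)^{1/r}}.
\]
This implies both the finite and the asymptotic form of Li's theorem. If $M$ is uniform, $I(M;S)\le\gamma K$, the parameters $A,q,\rho,\sigma$ and $\gamma<1$ are fixed, and $r\ge2$, it gives the stronger bound $P=\Omega\bigl((K/\log K)^{1+1/(r-1)}\bigr)$.

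The earlier proof reduces to the Goldberg--Gur--Saraogi lower bound for relaxed locally decodable codes, which rests on spreadness extraction and Janson's inequality. Ours iterates one lemma: a small random sample of the proof lets a test drop almost $\sigma$ queries on average. The only result used without proof is the Chernoff bound.
\end{abstract}

\section{Introduction}

\subsection{Trading queries for samples}

A verifier can learn about a target from the proof it queries or from the choice of tests it is told to run. Li~\cite{Li2026} showed that one of these two resources must be large. Suppose the tests are nonadaptive, perfectly complete, sound within a constant relative radius, and read constantly many symbols from a fixed alphabet. If their selection $S$ leaves a constant fraction of the entropy of a uniform $K$-bit target $M$, then the proof has length $K^{1+\Omega(1)}$.

We prove this by showing that, once $S$ is fixed, a small random sample of the proof usually identifies the target. Let $x$ be the honest proof, and consider the test for a false claim about one target bit. It accepts the proof $y$ of every rival target for which that claim is true. Call a position \emph{heavy} if the test reads it often. There are few heavy positions, so copying $y$ into $x$ on them gives a word close to $x$, which is rejected with probability at least $\sigma$. A run that reads only heavy positions sees $y$ and accepts. Hence, as long as a rival exists, at least a $\sigma$ fraction of the runs read a light position.

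Remove one light query from each such run, answering it from $x$. To make this harmless, sample some positions, discard the rivals that disagree with $x$ on the sample, and keep a shortened run only if its removed query was sampled. Because the removed queries were light, the retained runs can be reweighted to represent all the shortened ones. The result is a test of the same kind, with a smaller soundness radius and almost $\sigma$ fewer queries on average. This can happen only about $q/\sigma$ times, so after that many rounds no rival is left.

\subsection{Main results}

Lemma~\ref{lem:round} makes one round of this argument precise. Iterating it gives Theorem~\ref{thm:fiber}, the entropy bound in the abstract, for an arbitrary distribution of $M$. These two proofs contain the whole argument. Theorem~\ref{thm:main} then recovers Li's main result~\cite[Theorem~4.4]{Li2026} by arithmetic, including the finite inequality with its constant $38$. Like that result, all our statements concern nonadaptive tests with perfect completeness.

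For $r=\lceil q/\sigma\rceil\ge2$, the exponent of $K$ also improves from $1+1/\lceil(1+2q)/\sigma\rceil$ to $1+1/(r-1)$. This is a by-product, due mostly to analyzing a single $q$-query test in place of a decoder with $1+2q$ queries.

\subsection{Relation to prior work}

The model, the tradeoff, and the idea of conditioning on $S$ are due to Li~\cite{Li2026}. That proof finds a shattered set by the Sauer--Shelah lemma, builds from it a relaxed locally decodable code (RLDC) in the sense of~\cite{BGHSV2006}, and controls the decoding radius by the Singleton bound. It then invokes the lower bound of Goldberg, Gur, and Saraogi~\cite{GGS2026a}, where most of the difficulty lies. They extract a spread subdistribution of query sets by bucketing and token shifting, prove a spread lemma through Janson's inequality, and run a global decoder on the resulting robust daisies.

The same authors have since treated binary RLDCs with adaptive decoders and two-sided error~\cite{GGS2026b}. That proof streamlines the global decoder. It retains spreadness extraction and adds a capped estimator, analyzed by concentration for self-bounding functions. Related work of Carenini on property testers, as described in~\cite[Section~2.3]{GGS2026b}, also extracts spreadness. Goldreich's elementary argument~\cite{Goldreich2023} works with the probabilities of individual queries, but reaches only the exponent $1+\Omega(1/q^2)$.

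Several of our ingredients come from this literature. Bounding length by recovering the message from a random sample goes back to Katz and Trevisan~\cite{KT2000}. Treating the values at heavy positions as a small corruption appears in the work of Fischer, Lachish, and Vasudev~\cite{FLV2015} and of Gur and Lachish~\cite{GL2021}; see also~\cite{DGL2023}. Geometric sequences of heaviness thresholds occur in~\cite{GL2021,Goldreich2023,GGS2026a}, and our $q/\sigma$ rounds parallel the count of buckets in~\cite{GGS2026a}. The reweighting is the classical one of Horvitz and Thompson~\cite{HT1952}; both it and a union bound over a whole Hamming ball are used in~\cite{GGS2026b}. Shrinking sets over several rounds of sampling is familiar from the sunflower bound of Alweiss, Lovett, Wu, and Zhang~\cite{ALWZ2021}.

What appears to be new is the induction on the average number of queries. The earlier proofs ask one sample to contain all the light positions of a query set. These events are dependent, and spreadness serves to control the dependence. We ask for only one position of each query set per round, and then recompute which positions are heavy. Every quantity to be estimated is then a sum of independent terms.

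\subsection{Organization}

Section~\ref{sec:model} fixes the model and states the Chernoff bound. Section~\ref{sec:round} analyzes one round of sampling, and Section~\ref{sec:entropy} iterates it. Section~\ref{sec:tradeoff} deduces the tradeoff, and Section~\ref{sec:scope} records the limits of the argument.

\section{Model and probabilistic input}\label{sec:model}

We write $\log$ for the base-two logarithm, $\ln$ for the natural logarithm, and $\distH$ for the number of positions at which two words differ. Entropy is measured in bits.

\subsection{Verification model and common-test fibers}

We follow the notation of~\cite{Li2026}. Let $|\Sigma|=A\ge2$, and let $\Pi:\bits^K\to\Sigma^P$ assign a proof to each target. The target $M\in\bits^K$ and the discrete \emph{selected-test profile} $S$ have an arbitrary joint distribution. A value $s=(s_1,\ldots,s_K)$ of $S$ specifies, for each $i\in[K]$ and each claim $b\in\bits$, a randomized test $V_{i,b}^{s_i}$ that makes at most $q$ nonadaptive queries to a word in $\Sigma^P$.

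Fix $0<\rho<1$ and $0\le\beta<1$, and put $\sigma=1-\beta$. We require, for all $(m,s)\in\supp(M,S)$ and $i\in[K]$,
\begin{align}
  \Pr\bigl[V_{i,m_i}^{s_i}(\Pi(m))=1\bigr]&=1,
  \label{eq:completeness}\\
  \Pr\bigl[V_{i,1-m_i}^{s_i}(z)=1\bigr]&\le\beta
  \qquad\text{whenever }\distH(z,\Pi(m))\le\rho P.
  \label{eq:soundness}
\end{align}

The \emph{common-test fiber} of $s\in\supp(S)$ is $F_s=\{m:(m,s)\in\supp(M,S)\}$. If $m,m'\in F_s$ differ at $i$, then $V_{i,m'_i}^{s_i}$ always accepts $\Pi(m')$ and sometimes rejects $\Pi(m)$. Thus $\Pi$ is injective on each fiber, and
\begin{equation}
  H(M\mid S)\le\max_s\log|F_s|\le P\log A.
  \label{eq:trivial}
\end{equation}
If $q=0$ or $P=0$, the same reasoning gives $H(M\mid S)=0$, and the tradeoff is vacuous. From now on we assume $q,P\ge1$ and set
\[
  r=\lceil q/\sigma\rceil.
\]

\subsection{The Chernoff bound}

Let $Z$ be a sum of independent random variables with values in $[0,B]$. If $\E Z\le\mu$ and $0<\eta\le\mu$, then
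\begin{equation}
  \Pr[Z\ge\E Z+\eta]\le e^{-\eta^2/(3\mu B)}
  \qquad\text{and}\qquad
  \Pr[Z\le\E Z-\eta]\le e^{-\eta^2/(3\mu B)}.
  \label{eq:chernoff}
\end{equation}
This standard form follows, for instance, from Bernstein's inequality~\cite[Chapter~2]{BLM2013}, since $\operatorname{Var}Z\le\mu B$.

\section{Removing queries by sampling}\label{sec:round}

A \emph{check} $C$ consists of a set $J_C\subseteq[P]$ of at most $q$ positions, possibly empty, and a rule that accepts or rejects $z\in\Sigma^P$ according to $z|_{J_C}$. For a finite list of checks with weights $w_C\ge0$, put
\[
  \cost=\sum_C w_C|J_C|,
  \qquad
  \rej(z)=\sum_{C\text{ rejects }z}w_C.
\]
Fix a word $x\in\Sigma^P$. The list is a \emph{$(c,D)$-separator} for a set $Y\subseteq\Sigma^P$ if
\[
  \cost\le c,\qquad
  \rej(y)=0\ \text{ for }y\in Y,\qquad
  \rej(z)\ge1\ \text{ for }\distH(z,x)\le D.
\]
If $Y$ is nonempty, a check of positive weight that rejects $x$ must read some position, because it accepts the words of $Y$. Therefore
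\begin{equation}
  Y\ne\varnothing\quad\Longrightarrow\quad c\ge\rej(x)\ge1.
  \label{eq:floor}
\end{equation}

\begin{lemma}[One round of sampling]\label{lem:round}
Let $\kappa\ge4r^3$, $\lambda\ge\ln(PA)$, and $t=\lceil48qr^6\lambda P/\kappa\rceil$. Suppose a nonempty set $Y$ has a $(c,D)$-separator with $c\le r$ and $D\ge\kappa$. Draw $t$ positions independently and uniformly from $[P]$, and let $Y'$ consist of the words of $Y$ that agree with $x$ at all of them. With probability at least $1-2PAe^{-\lambda}$, the set $Y'$ has a
\[
  \Bigl(c-1+\frac1{2r},\ \frac D\kappa\Bigr)\text{-separator}.
\]
\end{lemma}

\begin{proof}
Put $D'=D/\kappa\ge1$ and $\eta=1/(4r^2)$. The \emph{load} of a position is the total weight of the checks that read it. Let $U$ be the set of positions of load greater than $r/D$. The loads sum to the cost, so $|U|\le D$.

\medskip\noindent\emph{Shortening the checks.}
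Take $y\in Y$. The word that equals $y$ on $U$ and $x$ elsewhere is within distance $D$ of $x$, so it is rejected by weight at least $1$. Checks with $J_C\subseteq U$ contribute nothing to this weight, since $\rej(y)=0$. Hence the checks with $J_C\not\subseteq U$ have total weight at least $1$.

For each such check, choose a \emph{pivot} $j\in J_C\setminus U$. Delete $j$ from $J_C$, and let the rule use the constant $x_j$ in its place. Leave the other checks alone. A check changes its verdict on $z$ only if $z$ differs from $x$ at its pivot, and each position is the pivot of weight at most $r/D$. Since $D'r/D=r/\kappa\le\eta$, the shortened list satisfies
\begin{equation}
  \cost\le c-1,
  \qquad
  \rej(z)\ge1-\eta\ \text{ for }\distH(z,x)\le D'.
  \label{eq:shortened}
\end{equation}

\medskip\noindent\emph{Sampling the pivots.}
Multiply the weight of each shortened check by $P/t$ times the number of draws equal to its pivot. A shortened check now has positive weight only if its pivot was drawn, and in that case it acts on $Y'$ exactly as the original check did. Thus the new list has $\rej(y)=0$ for every $y\in Y'$.

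Each multiplier has mean $1$, so~\eqref{eq:shortened} bounds the expectations of the new cost and of the new values $\rej(z)$. Each of these quantities is a constant, coming from the untouched checks, plus a sum of $t$ independent terms, one for each draw. A draw $j$ contributes only through the checks with pivot $j$, so its term lies in $[0,B]$ with $B=q\cdot(P/t)\cdot(r/D)$. The mean of the sum is at most the original cost, hence at most $r$. By~\eqref{eq:chernoff}, a deviation of $\eta$ in a specified direction has probability at most
\[
  \exp\Bigl(-\frac{\eta^2}{3rB}\Bigr)
  =\exp\Bigl(-\frac{tD}{48qr^6P}\Bigr)
  \le e^{-\lambda D'}.
\]
At most $(PA)^{D'}$ words lie within distance $D'$ of $x$, as each is specified by $\lfloor D'\rfloor$ position--symbol pairs. Therefore, except with probability at most $2(PAe^{-\lambda})^{D'}\le2PAe^{-\lambda}$, the new cost is at most $c-1+\eta$ and all these words have $\rej(z)\ge1-2\eta$.

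On this event, divide all weights by $1-2\eta$. We obtain a separator for $Y'$ with radius $D'$ and cost at most
\[
  \frac{c-1+\eta}{1-2\eta}
  =c-1+\frac{2c-1}{4r^2-2}
  \le c-1+\frac1{2r}.\qedhere
\]
\end{proof}

\section{Conditional entropy and the size of a fiber}\label{sec:entropy}

A test for a false claim is a separator of cost at most $r$. After $r$ rounds, the cost would fall below the minimum allowed by~\eqref{eq:floor}.

\begin{theorem}[Conditional entropy versus proof length]\label{thm:fiber}
Suppose the tests make at most $q$ nonadaptive queries and satisfy~\eqref{eq:completeness}--\eqref{eq:soundness}, and let $r=\lceil q/\sigma\rceil$. Then
\begin{equation}
  H(M\mid S)\le\max_s\log|F_s|
  \le50\,q\,r^7\log(A)\,\ln(4rKPA)\,\frac{P}{(\rho P)^{1/r}}.
  \label{eq:fiber}
\end{equation}
\end{theorem}

\begin{proof}
Put $\kappa=(\rho P)^{1/r}$ and $\lambda=\ln(4rKPA)$. If $\kappa<4r^3$, the claim follows from~\eqref{eq:trivial}. Otherwise take $t$ as in Lemma~\ref{lem:round}, and let $R$ be the set of positions obtained in $r$ independent rounds of $t$ uniform draws.

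Fix $s$, a target $m\in F_s$, and $i\in[K]$. Set
\[
  x=\Pi(m),\qquad
  Y_0=\{\Pi(m'):m'\in F_s,\ m'_i\ne m_i\},
\]
and let $Y_k$ consist of the words of $Y_0$ that agree with $x$ on the first $k$ rounds of draws. The nonadaptive test $V_{i,1-m_i}^{s_i}$ is a probability distribution on checks. Give each check its probability divided by $\sigma$ as its weight. By~\eqref{eq:completeness} for the targets $m'$ and~\eqref{eq:soundness} for $m$, this is an $(r,\kappa^r)$-separator for $Y_0$.

Apply Lemma~\ref{lem:round} in each round, conditionally on the earlier draws, for as long as the current set is nonempty. Except with probability at most $2rPAe^{-\lambda}=1/(2K)$, every $Y_k$ with $k\le r$ is empty or has an $\bigl(r-k+\frac{k}{2r},\kappa^{r-k}\bigr)$-separator. For $k=r$ the cost is at most $1/2$, so $Y_r$ is empty by~\eqref{eq:floor}.

Say that $R$ \emph{isolates} $m$ if $\Pi(m')|_R\ne\Pi(m)|_R$ for every other $m'\in F_s$. A union bound over $i$ shows that each $m\in F_s$ is isolated with probability at least $1/2$. Some choice of $R$ therefore isolates at least half of $F_s$. The proofs of the isolated targets have distinct restrictions to $R$, so $|F_s|\le2A^{rt}$. Since $\lambda P/\kappa\ge1$,
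\[
  \log|F_s|\le1+rt\log A\le50\,qr^7\lambda\,(P/\kappa)\log A.\qedhere
\]
\end{proof}

\section{Proof length and test-selection information}\label{sec:tradeoff}

It remains to translate~\eqref{eq:fiber} into the parameters of~\cite{Li2026}. Let $h_2$ be the binary entropy function. For $0\le\gamma<1$, define $\vartheta_\gamma\in(0,1/2]$ by $h_2(\vartheta_\gamma)=1-\gamma$. Put
\[
  Q=1+2q,\qquad a=\lceil Q/\sigma\rceil.
\]

\begin{theorem}[Li's information--proof-length tradeoff]\label{thm:main}
Suppose the tests make at most $q$ nonadaptive queries and satisfy~\eqref{eq:completeness}--\eqref{eq:soundness}. Let $M$ be uniform on $\bits^K$, and let $I(M;S)\le\gamma K$ with $0\le\gamma<1$.
\begin{enumerate}[leftmargin=2.1em,label=\textup{(\alph*)}]
\item For fixed $A,q,\rho,\sigma$, and $\gamma$,
\begin{equation}
  P=\Omega\!\left(\frac{K^{1+1/a}}{(\log K)^{2+2/a}}\right).
  \label{eq:asymptotic}
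\end{equation}
If $r\ge2$, then moreover $P=\Omega\bigl((K/\log K)^{1+1/(r-1)}\bigr)$.
\item Let $0<\eps<\vartheta_\gamma$ and $d=\lfloor(\vartheta_\gamma-\eps)K\rfloor$. If $d\ge2$ and $\rho/4>(d+P)^{-\sigma/(2Q)}$, then
\begin{equation}
  d+P\ge\left(\frac{\sigma^2d}{38Q^4\log^2(A)\log^2d}\right)^{1+1/a}.
  \label{eq:finite}
\end{equation}
\end{enumerate}
\end{theorem}

In~\cite[Theorem~4.4]{Li2026}, inequality~\eqref{eq:finite} is asserted for $d\ge\max\{2,\lceil2\log A\rceil\}$, with the smaller number $\rho/\bigl(4(1+(1-\rho)\log A)\bigr)$ in place of $\rho/4$. Those hypotheses imply ours.

\begin{proof}
We have $H(M\mid S)\ge(1-\gamma)K$. Also $2r<2q/\sigma+2\le a+1$ and $a+1<Q/\sigma+2$, so
\begin{equation}
  2r\le a,\qquad a+1\le2Q/\sigma.
  \label{eq:ra}
\end{equation}

(a) Both bounds are clear when $P\ge K^2$. Otherwise Theorem~\ref{thm:fiber} gives $K=O(P^{1-1/r}\log K)$, which is the second bound. Since $1-1/r\le a/(a+1)$, it also gives $P=\Omega\bigl((K/\log K)^{1+1/a}\bigr)$ and hence~\eqref{eq:asymptotic}.

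(b) Put $N=d+P$, $\nu=N^{1/(a+1)}$, $\ell=\log d$, and $u=\log(K/d)\ge1$. The right side of~\eqref{eq:finite} is at most $d^2$, so we may assume $N<d^2$. The radius hypothesis and~\eqref{eq:ra} give $\rho\nu>4$. Thus $\rho N>\nu^{2r}$, and
\[
  \frac{P}{(\rho P)^{1/r}}\le\frac{N}{(\rho N)^{1/r}}\le\frac N{\nu^2}.
\]
Likewise $d^2>N>4^{2r}$, so $r\le\ell$ and $4r\le d$. It follows that
\[
  \ln(4rKPA)\le u+4\ell+\log A\le6u\ell\log A.
\]
Next, $H(M\mid S)\ge Kh_2(\vartheta_\gamma)\ge Kh_2(d/K)\ge du$. Multiplying~\eqref{eq:trivial} by~\eqref{eq:fiber} now yields
\[
  (du)^2\le300\,qr^7u\ell\log^3(A)\,(N/\nu)^2.
\]
Finally $r^7\le(Q/\sigma)^4\ell^3$, by~\eqref{eq:ra} and $r\le\ell$. Using $u\ge1$ and taking square roots, we get
\[
  d\le38\,Q^4\sigma^{-2}\log^2(A)\,\ell^2\,N^{a/(a+1)},
\]
which rearranges to~\eqref{eq:finite}.
\end{proof}

For the same class of tests, we also obtain the residual-entropy estimate of~\cite[Theorem~5.1]{Li2026} at $Q=1+2q$, with smaller exponents.

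\begin{corollary}[Near-linear proofs]\label{cor:nearlinear}
Under the hypotheses of Theorem~\ref{thm:fiber}, fix $A,q,\rho,\sigma$, and $\xi\ge0$. If $P\le K(\log K)^\xi$, then
\[
  H(M\mid S)=O\bigl(K^{1-1/r}(\log K)^{1+\xi(1-1/r)}\bigr).
\]
For uniform $M$, this gives $I(M;S)=K-o(K)$.
\end{corollary}

\begin{proof}
Substitute the bound on $P$ into~\eqref{eq:fiber}.
\end{proof}

\section{Comparison and scope}\label{sec:scope}

\subsection{The two routes}

Table~\ref{tab:routes} lists the components of the earlier proof, with its coding input included, beside their counterparts here.

\begin{table}[H]
\centering
\footnotesize
\begin{tabularx}{\textwidth}{@{}>{\raggedright\arraybackslash}p{0.2\textwidth}>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}p{0.3\textwidth}@{}}
\toprule
Task & Route through~\cite{Li2026,GGS2026a} & Present route\\
\midrule
Passing to a code
& Sauer--Shelah lemma, inline prefix, Singleton bound
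& Not needed\\[0.4em]
Organizing the queries
& Degree buckets, token shifting, spread subdistribution
& One light pivot per shortened check\\[0.4em]
Analyzing the sample
& Small-set spread lemma via Janson's inequality, robust daisies
& Chernoff bound, applied in $r$ rounds\\[0.4em]
Concluding
& Global decoder that enumerates kernel assignments
& Counting restrictions to the sample\\
\bottomrule
\end{tabularx}
\caption{Ingredients of the two proofs of the tradeoff.}
\label{tab:routes}
\end{table}

\subsection{Limitations}

Nonadaptivity lets us regard a test as a distribution on checks, and perfect completeness makes every rival proof pass every check of positive weight. We claim nothing without these assumptions. In particular, we do not reprove the adaptive RLDC bound of~\cite{GGS2026b}. Nor do we treat Li's separate results on bounded randomness and on the exponential binary one-query case~\cite[Theorem~6.2 and Corollary~4.5]{Li2026}. The factor $qr^7$ in~\eqref{eq:fiber} has not been optimized, and we do not know whether the exponent $1-1/r$ is best possible.

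\begingroup
\small
\setlength{\bibsep}{2pt}
\endgroup

\end{document}
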